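# Qualitative Analysis of Robust MDPs: Arbitrary Uncertainty Sets and Near-Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an agent picks actions and an adversarial environment picks transition distributions from uncertainty sets. Qualitative analysis computes the states from which the agent can meet an objective with probability 1. For $n$ states and compact uncertainty sets, Asadi et al. (2025) gave algorithms that make $O(n^3)$ oracle calls for reachability, and $O(n^{d+2})$ or quasi-polynomially many for parity with maximum priority $d$.

We improve both the scope and the bounds. Their oracles cannot decide parity on all compact sets, or even on ellipses. With an oracle that compares probabilities up to a constant factor, we solve the problem for arbitrary uncertainty sets, and pure memoryless policies still suffice. We then show that the oracle complexity of reachability, Büchi and co-Büchi objectives is $\Theta(n^2)$. For every fixed $d$ we use $n^2\,\mathrm{polylog}(n)$ calls in polynomial time. For unrestricted $d$, $O(n^2\log n)$ calls suffice.

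## 1 Introduction

**Robust Markov Decision Processes.** The transition probabilities of a Markov decision process are usually estimates. An RMDP accounts for the error by attaching a set of distributions to every state and action, and it judges a policy by the worst choices from these sets (Iyengar, 2005; Nilim & El Ghaoui, 2005). Statistical confidence regions often give curved sets, such as ellipsoids.

**Qualitative Analysis with Oracles.** Asadi et al. (2025) study when a reachability or parity objective can be guaranteed with probability 1. They access the model through two *force* oracles, which say whether a player can make a given set be hit from a given state with positive probability. Their main theorem states, for compact uncertainty sets, that a recursive algorithm finds the states of parity value 1 with $O(n^{d+2})$ calls, and that one pure memoryless policy wins from all of them. A variant makes quasi-polynomially many calls.

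**Supports vs Ratios.** The force oracles see only the supports of distributions. On a curved set, however, the environment may trigger a bad event with probability $\varepsilon$ at a risk of only $O(\varepsilon^2)$. Taking $\varepsilon\approx 1/i$ at step $i$, it triggers the event infinitely often at a small total risk. An analysis of general sets must therefore compare probabilities with each other.

**Contributions.**

1. We show that no algorithm using the force oracles is correct for parity on all compact sets (Proposition 3.1). We introduce a *guard* oracle and use it to characterize the states of value 1 for arbitrary nonempty sets. Almost-sure and limit-sure winning coincide, and a pure memoryless policy suffices (Theorem 3.5).
2. We solve reachability with $2n^2$ calls (Theorem 3.4), and parity with priorities $\{0,1,2\}$ with $18n^2$ calls. For every fixed $d$, the number of calls is quadratic up to logarithmic factors and the running time is polynomial (Theorem 3.5).
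3. We prove that $\Omega(n^2)$ calls to either kind of oracle are necessary, even for randomized algorithms (Theorem 4.1).

| Objective | Asadi et al. (2025) | This work | Lower bound (this work) |
|---|---|---|---|
| Reachability | $O(n^3)$ | $2n^2$ | $\Omega(n^2)$ |
| Parity, $d=2$ | $O(n^4)$ | $18n^2$ | $\Omega(n^2)$ |
| Parity, fixed even $d$, polynomial time | $O(n^{d+2})$ | $O(n^2\log^{d/2-1}n)$ | $\Omega(n^2)$ |
| Parity, any $d\ge 2$ | quasi-polynomial | $O(n^2\log n)$ | $\Omega(n^2)$ |

The savings do not come from the change of oracle. For reachability on compact sets, each of our calls is one force call. For parity on polytopes and $L_p$ balls, each costs at most $d/2+1$ force calls.

**Technical Novelty.**

1. An arbitrary set has no finite list of vertices, and the environment may need infinite memory. We build its policy from distributions whose risks are chosen at successively smaller scales.
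2. We keep a rank for each player at each state and query only the state whose merged rank is least. Either answer raises one of its two ranks, so no call is spent on confirming a rank.

**Related Works on Robust MDPs.** Asadi et al. (2026) compute exact parity values for polytopic sets, where both players have memoryless optimal policies. Sproston (2018) treats vanishing probabilities for reachability in open interval Markov chains. General sets have also been considered for undiscounted quantitative problems (arXiv:2612.07599).

**Related Works on $\omega$-regular and Qualitative Analysis.** The closest complexity result is due to Jha and Chalasani (2026). They evaluate any monotone nested fixpoint with $O(n^2\log(nd+2))$ queries and exponential work, and their method uses one coordinate of each answer. The rate in the last row of our table is therefore theirs, once a fixpoint formula is known. We supply that formula for arbitrary sets, remove the logarithm for $d=2$, and obtain a near-quadratic count in polynomial time for fixed $d$. The evaluators of Hausmann and Schröder (2021) and Arnold et al. (2021), used as black boxes, give roughly $n^3$ single-state calls for fixed $d$. Parys (2013) gives an $\Omega(n^2/\log n)$ lower bound for evaluations of a whole monotone operator.

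Several of our tools are borrowed. Conditions on ratios of probabilities inside nested fixpoints come from concurrent games (de Alfaro & Henzinger, 2000). Our certificates are progress measures (Jurdziński, 2000; Hasuo et al., 2016), stored in universal trees (Jurdziński & Lazić, 2017). Jurdziński et al. (2020) interleave the trees of the two players. Searching for small winning sets first goes back to Jurdziński et al. (2008) and Chatterjee and Henzinger (2014).

## 2 Model Definition and Preliminaries

We write $\Delta(S)$ for the distributions on $S$ and $\delta[B]$ for the probability of $B$ under $\delta$. Logarithms are binary.

**Robust MDPs.** An RMDP $\mathcal M=(S,A,\mathcal P)$ has $n$ states, a finite nonempty action set $A(s)$ at each state, and a nonempty set $\mathcal P(s,a)\subseteq\Delta(S)$ for each $a\in A(s)$. We assume nothing else about these sets. In each step the agent draws an action, the environment sees it and picks $\delta\in\mathcal P(s,a)$, and the next state is drawn from $\delta$. The agent's policy $\sigma$ and the environment's policy $\rho$ may depend on the whole history. A *pure memoryless* agent policy fixes one action per state.

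**Objectives and Values.** The objective $\mathit{Reach}(T)$ contains the runs that visit $T$. For $c\colon S\to\{0,\dots,d\}$, the objective $\mathit{Parity}(c)$ contains the runs whose largest recurring priority is even. We take $d=2h$ with $h\ge1$. By merging priorities we may assume $d\le n+1$. Büchi and co-Büchi objectives use the priorities $\{1,2\}$ and $\{0,1\}$. For an objective $\mathcal O$, put
$$\mathit{Val}^{s,\sigma}(\mathcal O)=\inf_\rho\mathbb P^{\sigma,\rho}_s[\mathcal O],\qquad \mathit{Val}^{s}(\mathcal O)=\sup_\sigma \mathit{Val}^{s,\sigma}(\mathcal O).$$

**Force Oracles and Operations.** In the model of Asadi et al. (2025), $\mathit{force}_{\mathscr A}(s,B)$ holds if $\exists a\,\forall\delta\in\mathcal P(s,a)\colon\delta[B]>0$. Dually, $\mathit{force}_{\mathscr E}(s,B)$ holds if $\forall a\,\exists\delta\in\mathcal P(s,a)\colon\delta[B]>0$. Both may be called on sub-RMDPs built by repeating two operations:

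- The *removal* $\mathcal M\setminus B$ deletes $B$ and every action that can hit $B$.
- The *restriction* $\mathcal M_{|B}$ keeps the states in $B$ and the distributions supported in $B$. It deletes the actions left without a distribution.

**Problem Statement.** We want to compute the *limit-sure* states, where $\mathit{Val}^s(\mathcal O)=1$, and the *almost-sure* states, where $\mathit{Val}^{s,\sigma}(\mathcal O)=1$ for some $\sigma$.

## 3 Algorithm

We first define the oracle and the certificates, and then treat reachability and parity. Longer proofs are in the appendices.

### 3.1 Oracles

**Example.** Take states $s,t,g$ with one action each, and let $c(t)=1$ and $c(s)=c(g)=0$. The state $g$ is absorbing and $t$ returns to $s$. Describe a distribution at $s$ by $u=\delta[t]$ and $v=\delta[g]$. Consider two uncertainty sets inside the simplex:
$$P_\triangle=\{0\le u\le v\le\tfrac18\},\qquad P_\circ=\{(u-v)^2+(v-\tfrac18)^2\le\tfrac1{64}\}.$$

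**Proposition 3.1.** *These two RMDPs have compact convex uncertainty sets and give the same answer to every force call on every sub-RMDP. The parity value of $s$ is $1$ under $P_\triangle$ and $0$ under $P_\circ$.*

*Proof.* In both sets the supports are exactly $\{s\}$, $\{s,g\}$ and $\{s,t,g\}$. The force oracles and the two operations depend only on supports.

Under $P_\triangle$ we have $u\le v$. The expected number of visits to $t$ is thus at most the probability of reaching $g$, and the value is 1.

The constraint of $P_\circ$ reads $(u-v)^2+v^2\le v/4$. It holds for $v=8u^2$ with $0\le u\le1/8$, because then $0\le v\le u$. Fix $N\ge8$, and let the environment use this point with $u=1/(N+i)$ at the $i$-th visit to $s$. Then $g$ is reached with probability at most $\sum_i 8/(N+i)^2\le 8/N$. Since $\sum_i1/(N+i)$ diverges, almost every other run visits $t$ infinitely often. Letting $N\to\infty$ gives value 0. ∎

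The correctness assertion in Theorem 3.5 of Asadi et al. (2025) therefore needs more than compactness. The example does not apply to reachability, or to the polytopes and norm balls of their experiments.

**The Guard Oracle.** For $B,G\subseteq S$, write $B\preceq_{s,a}G$ if there is a constant $C$ such that
$$\delta[B]\le C\,\delta[G]\quad\text{for all }\delta\in\mathcal P(s,a).$$
Thus $B\preceq\varnothing$ says that $B$ is never hit, and $S\preceq G$ says that $\delta[G]$ is bounded away from 0. The oracle
$$\mathit{guard}\big(s;(B_1,G_1),\dots,(B_r,G_r)\big)$$
is true if some $a\in A(s)$ has $B_i\preceq_{s,a}G_i$ for every $i$.

**Practicality of Oracles.** Call an uncertainty set *flat* if $B\preceq G$ holds whenever every $\delta$ in it with $\delta[G]=0$ has $\delta[B]=0$. The following lemma is proved in Appendix A.

**Lemma 3.2.**

1. *(Flat Sets) Polytopes are flat. So are $L_p$ balls, $1\le p\le\infty$, centered at a distribution and intersected with $\Delta(S)$.*
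2. *(Simulation) Suppose all sets are flat, $\varnothing=G_1\subseteq\dots\subseteq G_r$, and $s$ lies in no $G_i$ or $B_i$, except that $B_r=S$ is allowed. Then the guard call can be answered with at most $r$ force calls.*
3. *(Efficiency) For rational data, guard is computable in polynomial time on linearly defined sets, on $L_p$ balls with $p$ a fixed integer or $\infty$, and on intersections of an ellipsoid with a polytope given by inequalities.*

**The One-Step Test.** A *query* is a tuple $Q=(Q_0,\dots,Q_d)$ of sets of states. Queries are ordered by componentwise inclusion. For even $k$, let $G_k$ be the union of the $Q_j$ with $j$ odd and $j>k$. We define $\mathit{test}(s,Q)$ as the guard call at $s$ with the following pairs:

- $(S\setminus Q_k,\,G_k)$ for each even $k\ge c(s)$;
- $(S,\,G_{c(s)-1})$, if $c(s)$ is odd.

There are at most $h+1$ pairs, and the test is monotone in $Q$.

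**Certificates.** An *agent ranking* $x$ gives each state either $\top$ or a vector of natural numbers indexed by $d-1,d-3,\dots,1$. An *environment ranking* $y$ uses the indices $d,d-2,\dots,0$. The domain of a ranking is the set of states not mapped to $\top$.

We write $<_k$ and $\le_k$ for lexicographic comparison on the indices that are at least $k$, highest index first. For every $k$, the value $\top$ is strictly above all vectors. For a ranking $z$ and $s\in\operatorname{dom}z$, put
$$\mathit{Down}^z_k(s)=\{t: z(t)<_kz(s)\},\qquad \mathit{Up}^z_k(s)=\{t: z(t)>_kz(s)\}.$$
At each state of its domain, a ranking determines a query:

| | $k$ even | $k$ odd |
|---|---|---|
| $Q^x(s)_k$ | $S\setminus \mathit{Up}^x_k(s)$ | $\mathit{Down}^x_k(s)$ |
| $Q^y(s)_k$ | $S\setminus \mathit{Down}^y_k(s)$ | $\mathit{Up}^y_k(s)$ |

We call $x$ a *certificate* if $\mathit{test}(s,Q^x(s))$ is true throughout $\operatorname{dom}x$. We call $y$ a *certificate* if $\mathit{test}(s,Q^y(s))$ is false throughout $\operatorname{dom}y$. The next lemma, proved in Appendix B, is the basis of all our algorithms.

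**Lemma 3.3.** *For every RMDP and priority function, the following hold.*

1. *(Existence) There are certificates $x^*,y^*$ with $\operatorname{dom}x^*=W$ and $\operatorname{dom}y^*=S\setminus W$, where*
$$W=\nu Q_d.\,\mu Q_{d-1}\cdots\mu Q_1.\,\nu Q_0.\ \{s:\mathit{test}(s,Q)\}.$$
2. *(Agent) For every agent certificate, one pure memoryless policy has parity value 1 throughout its domain.*
3. *(Environment) Every state in the domain of an environment certificate has parity value less than 1.*

In particular, $W$ is both the almost-sure set and the limit-sure set.

**Example.** Under $P_\triangle$ we have $\{t\}\preceq\{g\}$ at $s$, and $x(g)=0$, $x(s)=1$, $x(t)=2$ is an agent certificate. Under $P_\circ$ this relation fails, and $y(t)=(0,0)$, $y(s)=(0,1)$, $y(g)=\top$ is an environment certificate.

### 3.2 Reachability

Algorithm 1 keeps two counters per state. They are lower bounds on the ranks in the two certificates, with $n$ standing for $\top$. The choice in line 3 lets one call serve both players.

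```
Algorithm 1  LiftReach(M, T)
1  x(s) = 0 for all s;  y(s) = n for s in T, and y(s) = 0 otherwise
2  while some s has x(s) < n and y(s) < n:
3      pick such an s with (y(s), x(s)) lexicographically least
4      Z = {t : x(t) = n};  X = {t : x(t) < x(s)}
5      if guard(s; (Z, ∅), (S, X)) then y(s) += 1 else x(s) += 1
6  return {s : y(s) = n}
```

**Theorem 3.4.** *For every RMDP and target set $T$, the following hold.*

1. *(Correctness) LiftReach returns the states of value 1 for $\mathit{Reach}(T)$.*
2. *(Oracle Complexity) It runs in polynomial time and makes at most $2n^2$ calls. For compact uncertainty sets, line 5 is the single call $\mathit{force}_{\mathscr A}(s,X)$ on $\mathcal M\setminus Z$.*
3. *(Almost-Sure vs Limit-Sure) One pure memoryless policy has value 1 at all returned states.*

The proof is in Appendix C.

### 3.3 Parity

For parity the counters become vectors. We take them from sets $U(k,h)\subseteq\mathbb N^h$ with the following property. Any $k$ or fewer vectors of $\mathbb N^h$ can be mapped into $U(k,h)$ so that all lexicographic comparisons of prefixes of equal length are preserved. The standard construction, recalled in Appendix D, gives
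$$|U(k,h)|\le 2k\binom{\lfloor\log k\rfloor+h-1}{h-1}.\tag{1}$$
To *advance* a vector is to replace it by its lexicographic successor in this set, or by $\top$ if it is last.

The environment has $h+1$ indices, but Algorithm 2 stores only the lower $h$. In place of the top index, it searches for the next group of losing states, doubling a guess $k$ of the size of that group. The agent's ranks are never reset.

```
Algorithm 2  LiftParity(M, c)
1  x(s) = min U(n,h) for all s;  Z0 = ∅;  k = 1
2  loop:
3      y(s) = min U(k,h) for all s            (indices d-2, ..., 0)
4      while some s has x(s) ≠ ⊤ and y(s) ≠ ⊤:
5          pick such an s whose merged vector
               (x_{d-1}, y_{d-2}, ..., x_1, y_0) is lexicographically least
6          if test(s, Q^x(s)) then advance y(s) in U(k,h)
7          else advance x(s) in U(n,h)
8      Z = {s : x(s) = ⊤}
9      if |Z \ Z0| > k/2 then Z0 = Z and k = 1
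10     else if k < n then k = 2k
11     else return S \ Z
```

For large $d$ we also use a second algorithm, SplitParity, described in Appendix D. It keeps all pairs of rankings that have not been refuted, and it asks a query that makes progress under either answer.

**Theorem 3.5.** *Let $\mathcal M$ be an RMDP with arbitrary nonempty uncertainty sets, let $c\colon S\to\{0,\dots,2h\}$, and put $\lambda=\binom{\lceil\log n\rceil+h-1}{h-1}$. The following hold.*

1. *(Correctness) LiftParity and SplitParity return the states of value 1 for $\mathit{Parity}(c)$.*
2. *(Oracle Complexity) LiftParity makes at most $18\lambda n^2$ guard calls and takes time $\lambda\cdot\mathrm{poly}(n)$. SplitParity makes $O(n^2\log n)$ guard calls, whatever the number of priorities and actions. If all sets are flat, each guard call can be replaced by at most $h+1$ force calls.*
3. *(Almost-Sure vs Limit-Sure) One pure memoryless policy has value 1 at all returned states.*

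**Remark 3.6.** We have $\lambda=1$ for $d=2$ and $\lambda=n^{o(1)}$ for $d=o(\log n)$. For $d=O(\log n)$, the factor $\lambda$ is polynomial. SplitParity does exponential work between calls.

**Remark 3.7.** Jha and Chalasani (2026, Section 3.6) evaluate monotone nested fixpoints with polynomially many queries and polynomial work. They assume the recent, unrefereed $\ell_\infty$-contraction algorithm of OpenAI (see Fearnley, 2026, Theorem 4.1). Under the same assumption, Lemmas 3.2 and 3.3 give polynomial time for every $d$, including for ellipsoidal sets. None of our theorems uses this assumption.

## 4 Lower Bound

The quadratic bounds are optimal, already when the agent has no choices. The proof is in Appendix E.

**Theorem 4.1.** *Let $n\ge12$ and $m=\lfloor n/12\rfloor$. Consider $n$-state RMDPs with one action per state, polytopic uncertainty sets and an absorbing target. Suppose an algorithm decides whether a given non-target state has reachability value 1, with error probability at most $1/3$. In the worst case it makes more than $m^2$ calls if it uses the guard oracle, and more than $m^2/2$ calls if it uses the force oracles on sub-RMDPs.*

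Since the target is absorbing, the bound also holds for Büchi, co-Büchi and parity objectives.

## 5 Conclusion and Future Work

Qualitative parity analysis extends to arbitrary uncertainty sets once the oracle compares probabilities. Its oracle complexity is $\Theta(n^2)$ for reachability and for priorities $\{0,1,2\}$. For more priorities, a factor $\log n$ remains between our bounds. We also leave open whether a near-quadratic number of calls can be combined with polynomial time for unrestricted $d$. We have not evaluated the algorithms experimentally.

## A Oracles for Standard Uncertainty Sets

We prove Lemma 3.2. Note that if a compact set has no $\delta$ with $\delta[G]=0$, then $\delta[G]$ is bounded away from 0, so $B\preceq G$ for all $B$.

**(Flat Sets)** Suppose every vertex of a polytope with $\delta[G]=0$ has $\delta[B]=0$. Let $C$ bound $\delta[B]/\delta[G]$ at the other vertices. Then $\delta[B]\le C\delta[G]$ holds at all vertices, and hence on the polytope.

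Now take an $L_p$ ball with center $\bar\delta$ and positive radius, and suppose it contains some $\delta$ with $\delta[G]=0$. We show that it contains a distribution with support exactly $S\setminus G$.

- If $\bar\delta[G]>0$, spread this mass evenly over $S\setminus G$. By convexity and symmetry of the norm, the result is no farther from $\bar\delta$ than $\delta$ is.
- If $\bar\delta[G]=0$, move $\bar\delta$ slightly toward the uniform distribution on $S\setminus G$.

The condition on supports therefore forces $B\subseteq G$, which gives $B\preceq G$.

**(Simulation)** Let $\mathcal M_0=\mathcal M$. Obtain $\mathcal M_i$ from $\mathcal M_{i-1}$ by restricting to the states outside $G_i$ and then removing what remains of $B_i$. By flatness and induction, an action is available at $s$ in $\mathcal M_i$ exactly when it satisfies the first $i$ pairs and has a distribution with $\delta[G_i]=0$. Its distributions in $\mathcal M_i$ are precisely those with $\delta[G_i]=0$.

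Since the $G_i$ increase, an action satisfies all pairs exactly in two cases.

- For some $i\ge2$, it is available in $\mathcal M_{i-1}$ and all its distributions there hit $G_i$. One call to $\mathit{force}_{\mathscr A}$ for each $i$ detects such an action.
- It is available in $\mathcal M_r$. Such an action exists exactly when $\mathit{force}_{\mathscr E}(s,\varnothing)$ is false there. If $B_r=S$, this case cannot occur and we skip the call.

**(Efficiency)** It suffices to decide one relation $B\preceq G$. For polytopes, flatness reduces this to a linear program. For balls, the relation holds exactly when $B\subseteq G$ or the evenly spread distribution lies outside the ball.

Now let $P=\{\delta\in\Pi:\varphi(\delta)\le R\}$, where $\Pi\subseteq\Delta(S)$ is a polytope and $\varphi$ is a strictly convex quadratic. Minimize $\varphi$ over $\Pi\cap\{\delta[G]=0\}$. An exact rational minimizer $\delta_0$ can be found in polynomial time (Kozlov et al., 1979). If this face is empty or $\varphi(\delta_0)>R$, the relation holds. Otherwise $\delta_0\in P$, and the relation fails if $\delta_0[B]>0$.

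In the remaining case, every functional $C\delta[G]-\delta[B]$ vanishes at $\delta_0$. The relation thus depends only on the closed cone generated by $P-\delta_0$. Put $\ell(\delta)=\nabla\varphi(\delta_0)\cdot(\delta-\delta_0)$.

- If $\varphi(\delta_0)<R$, then $P$ and $\Pi$ generate the same cone.
- If $\varphi(\delta_0)=R$ and $\ell\ge0$ on $\Pi$, then $P=\{\delta_0\}$.
- Otherwise $P$ and $\Pi'=\Pi\cap\{\ell\le0\}$ generate the same closed cone. Indeed, $P\subseteq\Pi'$, the points with $\ell<0$ are dense in $\Pi'$, and the segment from $\delta_0$ to any such point starts inside $P$.

In each case we have reduced to a polytope. ∎

## B Proof of Lemma 3.3

### B.1 Rankings and monotone predicates

Certificates can be defined for any predicate $f(s,Q)$ that is monotone in $Q$, in place of $\mathit{test}$. The first item below is the standard completeness of progress measures. It gives Lemma 3.3(1).

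**Lemma B.1.**

1. *Every monotone $f$ has certificates $x,y$ whose domains are $V=\nu Q_d.\mu Q_{d-1}\cdots\nu Q_0.\{s:f(s,Q)\}$ and $S\setminus V$.*
2. *If the domains of rankings $x$ and $y$ meet, then $Q^x(s)\subseteq Q^y(s)$ for some $s$ in both.*

*Proof.* (1) We construct $x$ by induction on the number of fixpoint variables. With no variable there is nothing to prove. Let $Q_j$ be the outermost variable, and let $V(Z)$ be the value of the inner expression when $Q_j=Z$.

If $j$ is even, then $V=V(V)$, and we use the ranking obtained for $Q_j=V$.

If $j$ is odd, then $V$ is the union of the increasing sets $V_0=\varnothing$, $V_{i+1}=V(V_i)$. Let $x^i$ be the ranking obtained for $Q_j=V_i$. Set $x(s)=(i,x^i(s))$ for $s\in V_{i+1}\setminus V_i$. Then $Q^x(s)_j=V_i$. For $k<j$, the set $Q^{x^i}(s)_k\subseteq V_{i+1}$ is contained in $Q^x(s)_k$, because its members in $V_i$ are now below $s$ and its other members compare with $s$ as before. Monotonicity completes the step.

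For $y$, consider the predicate $\neg f(s,(S\setminus Q_k)_k)$. Its nested fixpoint with $\mu$ and $\nu$ exchanged is $S\setminus V$. Apply the same construction with odd and even exchanged.

(2) An element $t\in Q^x(s)_k\setminus Q^y(s)_k$ satisfies
$$x(t)\le_kx(s)\ \text{ and }\ y(t)\le_ky(s),\quad\text{at least one of them strictly.}\tag{2}$$
Such a $t$ lies in both domains. Its merged vector $(y_d,x_{d-1},\dots,y_0)$ is lexicographically smaller than that of $s$, as one sees at the highest index where the two differ. So a common state with least merged vector has the required property. ∎

### B.2 The agent

Let $x$ be a certificate, and let $\sigma(s)$ be an action witnessing $\mathit{test}(s,Q^x(s))$. Let $C\ge1$ be a common constant for the finitely many relations involved. The pair for $k=d$ is $(S\setminus\operatorname{dom}x,\varnothing)$, so under $\sigma$ the run stays in $\operatorname{dom}x$.

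Fix an odd $k$. If $s\in\operatorname{dom}x$ and $c(s)\le k$, the pair with index $k-1$ gives
$$\delta[\mathit{Up}_k(s)]\le C\,\delta[\mathit{Down}_k(s)]\quad\text{for all }\delta\in\mathcal P(s,\sigma(s)).$$
If $c(s)=k$, it also gives $\delta[\mathit{Down}_k(s)]\ge1/C$.

Number the classes of $\operatorname{dom}x$ under $\le_k$ as $0,1,\dots$ in increasing order. Put $F(t)=(C+2)^{-i}$ on class $i$. For $c(s)\le k$,
$$\mathbb E_\delta[F]-F(s)\ \ge\ F(s)\big((C+1)\,\delta[\mathit{Down}_k(s)]-\delta[\mathit{Up}_k(s)]\big)\ \ge\ F(s)\,\delta[\mathit{Down}_k(s)].$$
This is nonnegative, and it is at least $\gamma=(C+2)^{-n}/C$ when $c(s)=k$.

Fix an environment policy and a time $N$. Let $\tau$ be the first time from $N$ on at which the priority exceeds $k$. Since $0\le F\le1$, the expected number of visits to priority $k$ during $[N,\tau)$ is at most $1/\gamma$. So the event that $\tau=\infty$ and $k$ occurs infinitely often has probability 0. A union over all $N$ and all odd $k$ proves Lemma 3.3(2). ∎

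### B.3 The environment

Let $y$ be a certificate. For $s\in\operatorname{dom}y$, every action $a$ fails some pair of $\mathit{test}(s,Q^y(s))$. We can therefore fix a *level* $\ell=\ell(s,a)\ge c(s)$ of one of three kinds:

- (a) $\ell=c(s)$ is odd and $S\not\preceq_{s,a}\mathit{Up}_\ell(s)$;
- (b) $\ell<d$ is even and $\mathit{Down}_\ell(s)\not\preceq_{s,a}\mathit{Up}_{\ell+1}(s)$;
- (c) $\ell=d$ and $\mathit{Down}_d(s)\not\preceq_{s,a}\varnothing$.

Consider a run from $s\in\operatorname{dom}y$ and an integer $-1\le k\le d$. Let $R$ be the set of states of $\operatorname{dom}y$ whose rank agrees with $y(s)$ on all indices above $k$. Let $U=\mathit{Up}_{k+1}(s)$. The run *$k$-stops* when it first leaves $R$, or when the agent first chooses an action of level above $k$. In the latter case it stops before the transition, inside $R$. The run is *$k$-successful* if it $k$-stops outside $U$, or if it never $k$-stops and violates $\mathit{Parity}(c)$.

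**Claim.** *For all $k<d$, $s\in\operatorname{dom}y$ and $\eta\in(0,1]$, some environment policy makes the run from $s$ $k$-successful with probability at least $1-\eta$, against every agent policy.*

We call this a $k$-policy with error $\eta$, and we use induction on $k$. For $k=-1$ the run stops at once inside $R$.

*Odd $k$.* Since $y$ has no index $k$, the sets $R$ and $U$ are the same for $k$ and $k-1$. The environment plays in rounds $j=1,2,\dots$. In round $j$ it follows a $(k-1)$-policy with error $\eta2^{-j-1}$ from the current state. If this stops at an action of level exactly $k$, the environment uses (a) to pick $\delta$ with $\delta[U]\le\eta2^{-j-1}$. The next round begins if the successor is in $R$.

With probability at least $1-\eta$, all the $(k-1)$-policies succeed and none of the extra transitions enters $U$. On this event there are three possibilities.

- The run $k$-stops outside $U$.
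- One round lasts forever, and parity is violated.
- There are infinitely many rounds. Then all levels are at most $k$, and so are all priorities. By (a), priority $k$ occurs infinitely often, so parity is violated.

In each case the run is $k$-successful.

*Even $k$.* We treat $k<d$ with any $\eta$, and at the same time $k=d$ with $\eta=1$. Split $R$ into classes $R_1,\dots,R_m$ by increasing value of $y_k$. Put $D_i=\mathit{Down}_{k+1}(s)\cup R_1\cup\dots\cup R_{i-1}$. This set equals $\mathit{Down}_k(t)$ for every $t\in R_i$.

Set $w_0=\eta$. Given $w_{i-1}$, choose for every $t\in R_i$ and every action $a$ of level $k$ a distribution $\delta_{t,a}\in\mathcal P(t,a)$ with
$$w_{i-1}\,\delta_{t,a}[D_i]-(1-\eta)\,\delta_{t,a}[U]>0.\tag{3}$$
This is possible by (b), or by (c) when $k=d$ and $\eta=1$. Then choose $w_i>0$ so that $4w_i$ is at most $w_{i-1}$ and at most each of the finitely many numbers in (3). Define a score $F$ that is $1$ on $\mathit{Down}_{k+1}(s)$, is $1-\eta+w_i$ on $R_i$, and is $0$ on $U$.

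A round from $t\in R_i$ follows a $(k-1)$-policy with error $w_i$. We score its outcomes as follows.

1. The policy is unsuccessful. The score is 0, and there is no further round.
2. It never stops and parity is violated, or it stops at an action of level above $k$. The score is 1, and there is no further round.
3. It stops at a state $t'\in D_i$. The score is $F(t')\ge1-\eta+w_{i-1}$.
4. It stops at an action of level $k$. The environment plays the distribution $\delta$ chosen for that state and action, and the score is $F(t')$ for the successor $t'$. By (3), its expectation is at least
$$(1-\eta)(1-\delta[U])+w_{i-1}\delta[D_i]\ \ge\ 1-\eta+4w_i.$$

In cases 3 and 4, a new round begins if $t'\in R$. Case 1 has probability at most $w_i$. Since $1-\eta+4w_i\le1$, the expected score after the round is at least
$$(1-w_i)(1-\eta+4w_i)\ \ge\ 1-\eta+3w_i\ \ge\ F(t)+2w_m.$$
Scores lie in $[0,1]$, so the expected number of rounds is finite. By bounded convergence, the expected final score is at least $F(s)\ge1-\eta+w_m$. The final score is 0 or 1, and a final score of 1 implies $k$-success. This proves the claim.

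Finally, take $k=d$ and $\eta=1$. The same argument gives $d$-success with probability at least $w_m>0$, where $w_m$ does not depend on the agent's policy. No level exceeds $d$, and every state outside $R=\operatorname{dom}y$ is in $U$. Hence a $d$-successful run violates parity. Thus $\mathit{Val}^s(\mathit{Parity}(c))\le1-w_m$, which proves Lemma 3.3(3). ∎

## C Proof of Theorem 3.4

Make $T$ absorbing with priority 2, and give all other states priority 1. This preserves values. It also preserves the answers in line 5, since no state of $T$ is queried.

Take $x^*,y^*$ from Lemma 3.3. No state has priority 0, so the test ignores $Q_0$ and we may drop the index 0 from $y^*$. Renumber the values of each ranking into $\{0,\dots,n-1\}$, preserving order, and write $n$ for $\top$.

**(Correctness)** We show that $x\le x^*$ and $y\le y^*$ throughout. This holds initially, because $T\subseteq W$. Let $s$ be the state picked in line 3.

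Suppose $x(s)=x^*(s)$. Then $Z\subseteq\{x^*=n\}$ and $X\supseteq\{x^*<x^*(s)\}$. Since $x^*$ is a certificate, the answer is true and $x(s)$ is not raised.

Suppose $y(s)=y^*(s)$. If $y^*(t)<y^*(s)$, then $y(t)<y(s)$, so $t\in Z$ by the choice of $s$. If $t\in X$, the choice of $s$ gives $y(t)>y(s)$, so $y^*(t)>y^*(s)$. Thus
$$\{y^*<y^*(s)\}\subseteq Z\quad\text{and}\quad X\subseteq\{y^*>y^*(s)\}.$$
Since $y^*$ is a certificate, the answer is false and $y(s)$ is not raised.

At termination, each state has $y(s)=n$ or $x(s)=n$. In the first case $s\in W$, and in the second $s\notin W$.

**(Oracle Complexity)** Each call raises one of $2n$ counters that never exceed $n$. On a compact set, $S\preceq X$ holds exactly when all distributions hit $X$. The actions with $Z\preceq\varnothing$ are those kept in $\mathcal M\setminus Z$. So line 5 is the stated force call.

**(Almost-Sure vs Limit-Sure)** Apply Lemma 3.3(2) to $x^*$. ∎

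## D Proof of Theorem 3.5

By Lemma 3.3, the states of value 1 form the set $W$, and one pure memoryless policy wins on $W$. It remains to analyze the two algorithms.

### D.1 LiftParity

**The sets $U(k,h)$.** Let $U(0,h)$ be empty. For $k\ge1$, let $U(k,0)$ contain only the empty vector. For $k,h\ge1$, let $U(k,h)$ consist of three parts, in order of increasing first coordinate:

- a copy of $U(\lfloor k/2\rfloor,h)$;
- the vectors of $U(k,h-1)$, all prefixed by one new first coordinate;
- another copy of $U(\lfloor k/2\rfloor,h)$.

To embed $k$ vectors, send those with the median first coordinate to the middle part and the others to the two sides. For $h=1$ the size is $2^{\lfloor\log k\rfloor+1}-1$. Induction with Pascal's rule then gives the bound $2^{\lfloor\log k\rfloor+1}\binom{\lfloor\log k\rfloor+h-1}{h-1}$, and hence (1).

**(Correctness)** Embed the values of $x^*$ in $U(n,h)$. This preserves its queries.

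*Claim 1. We always have $x\le x^*$, and hence $Z\subseteq S\setminus W$.*

If $x\le x^*$ and the picked state has $x(s)=x^*(s)$, then $Q^{x^*}(s)\subseteq Q^x(s)$. The test is therefore true, and $x(s)$ is not advanced.

Call one iteration of the outer loop a *phase*. An *epoch* is a maximal sequence of phases with the same $Z_0$. Suppose that $Z_0\ne S\setminus W$ in some epoch. Let $D$ consist of the states of $(S\setminus W)\setminus Z_0$ with least $y^*_d$.

*Claim 2. A phase of this epoch with $k\ge|D|$ ends with $D\subseteq Z$.*

Embed the vectors $(y^*_{d-2},\dots,y^*_0)$ of the states of $D$ in $U(k,h)$, and call the result $\hat y$. We show that $y\le\hat y$ on $D$ throughout the phase. Suppose this holds and a state $s\in D$ with $y(s)=\hat y(s)$ is picked.

Assume that $Q^x(s)\not\subseteq Q^{y^*}(s)$. By (2), there are $t$ and $j$ with $x(t)\le_jx(s)$ and $y^*(t)\le_jy^*(s)$, at least one strictly. The first inequality gives $t\notin Z_0$. The second gives $t\notin W$ and $y^*_d(t)\le y^*_d(s)$. Hence $t\in D$, and
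$$y(t)\le_j\hat y(t)\le_j\hat y(s)=y(s),$$
where the middle inequality is strict if the one for $y^*$ is. So $t$ is eligible in line 5 and has a smaller merged vector than $s$, a contradiction.

Therefore $Q^x(s)\subseteq Q^{y^*}(s)$. The test is false, and $y(s)$ is not advanced. No state of $D$ ever gets $y=\top$, so all of them have $x=\top$ when the phase ends. This proves Claim 2.

If the epoch reaches the first power of two $k\ge|D|$, then $|Z\setminus Z_0|\ge|D|>k/2$ and line 9 applies. Before that, $k<n$. So the algorithm can return only when $Z_0=S\setminus W$. By Claim 1 it then returns $W$.

**(Oracle Complexity)** Every negative answer advances $x$, so there are at most $n|U(n,h)|\le2\lambda n^2$ of them.

We always have $k\le2^{\lceil\log n\rceil}<2n$. By (1), a phase has at most $2\lambda nk$ positive answers. An epoch whose last guess is $k$ therefore has at most $4\lambda nk$. Each epoch except the final one adds more than $k/2$ states to $Z_0$, so the last guesses of these epochs sum to at most $2n$. The final epoch has $k<2n$. In total there are at most $16\lambda n^2$ positive answers. The work per call is polynomial.

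### D.2 SplitParity

This algorithm follows the balanced-query idea of Chen et al. (2024) and Jha and Chalasani (2026). We give a short proof in terms of rankings, which counts single-state calls directly.

A *candidate* is a pair $(x,y)$ of rankings with complementary domains. We identify candidates that have the same domains and queries. To describe a candidate, list each domain in sorted order and record, for consecutive states, the highest index at which they differ, if any. So there are at most $(n+1)!\,(h+2)^n=2^{O(n\log n)}$ candidates.

An answer to $\mathit{test}(s,Q)$ *refutes* $(x,y)$ in two cases:

- the answer is false, $s\in\operatorname{dom}x$, and $Q^x(s)\subseteq Q$;
- the answer is true, $s\in\operatorname{dom}y$, and $Q\subseteq Q^y(s)$.

The pair $(x^*,y^*)$ is never refuted. Let $\Gamma$ be the set of ordered pairs of unrefuted candidates with different agent domains. While $\Gamma\neq\varnothing$, let $\pi$ be the distribution of the first member of a uniformly random element of $\Gamma$. By symmetry, no single agent domain has $\pi$-mass above $1/2$.

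*Claim 3. For some $(s,Q)$, each of the two answers refutes $\pi$-mass at least $1/(2n)$.*

Let $f(s,Q)$ say that the answer "false" would refute mass at least $1/(2n)$. This predicate is monotone. Take certificates $\bar x,\bar y$ for $f$ from Lemma B.1(1), and consider $n$ hypothetical answers:

- "true" to $(s,Q^{\bar x}(s))$ for each $s\in\operatorname{dom}\bar x$;
- "false" to $(s,Q^{\bar y}(s))$ for each $s\in\operatorname{dom}\bar y$.

Each answer of the second kind refutes mass less than $1/(2n)$, because $f$ is false there. If the claim fails, so does each answer of the first kind, because $f$ is true there. Together they then refute mass less than $1/2$.

Now take a candidate $(x,y)$ with $\operatorname{dom}x\ne\operatorname{dom}\bar x$. Either $\operatorname{dom}x$ meets $\operatorname{dom}\bar y$, or $\operatorname{dom}\bar x$ meets $\operatorname{dom}y$. By Lemma B.1(2), one of the $n$ answers refutes it. These candidates have mass at least $1/2$, a contradiction.

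SplitParity finds a query as in Claim 3 by exhaustive search, asks it, and repeats. Each call multiplies $|\Gamma|$ by at most $1-1/(2n)$. After $O(n^2\log n)$ calls, $\Gamma$ is empty. All unrefuted candidates then have the agent domain $\operatorname{dom}x^*=W$, which is returned.

### D.3 Force calls

Every query $Q^x(s)$ or $Q^y(s)$ contains $s$ in its even components and omits $s$ from its odd components. LiftParity asks only such queries. A query of SplitParity lies between two such queries, since both answers refute some candidate, so it has the same property. After ordering the pairs by decreasing $k$, Lemma 3.2(2) applies with $r\le h+1$. ∎

## E Proof of Theorem 4.1

**The Instances.** Let $g$ be the absorbing target, and put
$$P_0=\{\delta\in\Delta(S):\delta[t]\le 1/(n-m)\text{ for all }t\}.$$
For a sequence $v=(v_1,\dots,v_m)$ of distinct non-target states, let $X_i=\{g,v_1,\dots,v_i\}$. In $\mathcal M_v^+$, the state $v_i$ has the uncertainty set $P_0\cap\{\delta[X_{i-1}]\ge1/n\}$, and every other non-target state has $P_0$. The instance $\mathcal M_v^-$ differs only in that $v_m$ also has $P_0$.

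For $s\neq g$, call $(s,G)$ *blocked* if every distribution at $s$ hits $G$. This always holds when $|G|>m$. When $|G|\le m$, it holds exactly if $s=v_i$ and $X_{i-1}\subseteq G$ for some $i$, with $i<m$ in $\mathcal M^-_v$. If $(s,G)$ is not blocked, the uniform distribution on $S\setminus G$ is available at $s$.

In $\mathcal M_v^+$, every step enters $X_m$ with probability at least $1/n$, and a step from $v_i$ enters $X_{i-1}$ with probability at least $1/n$. So every state has value 1. In $\mathcal M_v^-$, the environment can use the uniform distribution on $S$ at any non-target state. Once the run is outside $X_{m-1}$, it can keep the run there forever. So every non-target state has value less than 1.

**Reduction to Probes.** A *probe* asks whether $(s,G)$ is blocked, for a set with $|G|\le m$.

A guard call needs at most one probe. Discard the pairs with $B\subseteq G$ or $|G|>m$, which always hold. If any pairs remain, they all hold exactly when the intersection of their sets $G$ is blocked at $s$.

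A force call needs at most two probes. If the sub-RMDP was built using a removal of a nonempty set, then $s$ has no action in it. Indeed, at the first such removal the action was either already deleted or allowed the uniform distribution on all current states. Otherwise the sub-RMDP is $\mathcal M_{|S\setminus G}$ for some $G$. Both force answers for a set $B$ are then determined by whether $(s,G)$ and $(s,G\cup B)$ are blocked.

**Counting.** Suppose a correct algorithm makes at most $m^2$ probes. By averaging, we can fix its random bits so that it distinguishes $\mathcal M_v^+$ from $\mathcal M_v^-$ for at least a third of all $v$. For each such $v$, some probe at $v_m$ in $\mathcal M^+_v$ is answered "blocked".

In the run on $\mathcal M_v^+$, call a probe a *record* if it is answered "blocked" at a state $v_j$ whose index exceeds that of every earlier such answer. Let the records have indices $j_1<\dots<j_p=m$. We encode $v$ by:

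- the positions of the records among the probes;
- the indices $j_1,\dots,j_{p-1}$;
- for each of the $m-p$ skipped states $v_i$, its position in the set $G$ of the first record with index above $i$.

Each skipped state does lie in that set, which has at most $m$ elements. A decoder recovers $v$ by simulating the algorithm. It answers a non-record probe at an already decoded state from the decoded prefix, and it answers every other non-record probe "not blocked".

The number of distinguished sequences is therefore at most
$$\sum_{p=1}^m\binom{m^2}{p}\binom{m-1}{p-1}m^{m-p}\ \le\ m^m\sum_{p=1}^m\frac{m^p}{p!}\binom{m-1}{p-1}\ \le\ \tfrac12(2em)^m.$$
There are at least $(n-m)^m\ge(11m)^m$ sequences in total. The distinguished fraction is at most $\frac12(2e/11)^m<\frac13$, a contradiction. ∎
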